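\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,array}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\SW}{SW}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dNN}{d_{\mathrm{NN}}}
\newcommand{\err}[1]{e_{\mathrm{#1}}}
\newcommand{\wh}{\widehat}

\title{Minimax Rates for Private Synthetic Data\\ via Least Squares and H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, He, and Zhu determined, up to logarithmic factors, the minimax error of $(\eps,\delta)$-differentially private synthetic data on $[-1,1]^d$ under Mat\'ern maximum mean discrepancy, sliced Wasserstein-$1$, and the metric induced by two-layer ReLU networks. We give short proofs of all three results, with no loss in the bounds or the parameter ranges. The Mat\'ern rate is attained by least squares on noisy Fourier coefficients, where H\"older's inequality takes the place of wavelets and denoising. One family of lattice databases gives all the lower bounds. For ReLU networks, a convexity lemma replaces geometric discrepancy theory, Haussler packing, and spherical harmonics, and the logarithmic factor becomes smaller.
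\end{abstract}

\noindent\textbf{Keywords:} differential privacy, synthetic data, projection mechanism, Mat\'ern kernels, sliced Wasserstein distance, ReLU networks

\section{Introduction}

Differential privacy (DP) requires that no single record have much influence on the law of a released object \cite{DR}. When that object is a synthetic dataset, any later analysis of it inherits the guarantee. The statistical problem is then to find how faithful such a dataset can be.

\subsection{Synthetic data and three measures of accuracy}

Write $\Omega=[-1,1]^d$. A mechanism receives an arbitrary $X\in\Omega^n$ and returns $Y\in\Omega^m$. The empirical measures $p_X,p_Y$ are compared in an integral probability metric (IPM)
\[
 d_{\mathcal F}(p,q)=\sup_{g\in\mathcal F}|p(g)-q(g)|,\qquad p(g)=\int g\,dp .
\]
Ding, He, and Zhu \cite{DHZ} found the optimal exponent of $n\eps$ for the following three metrics. We know of no other proofs of these results.

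\paragraph{Maximum mean discrepancy (MMD).}
Here $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space. The central rate theorem of \cite{DHZ}, their Theorem~3.3, gives the exponent $\min\{1,1/2+\nu/d\}$ for the Mat\'ern kernel of smoothness $\nu$. Its upper and lower bounds both rest on the wavelet characterization of Sobolev norms. For $\nu<d/2$, the mechanism also thresholds the noisy moments before fitting them.

\paragraph{Sliced Wasserstein distance.}
The exponent is $(d+1)/(2d)$ \cite[Theorem~3.5]{DHZ}. The lower bound is proved there in six steps, through smoothing, linearization, Ball's volume inequality, and a mutual information estimate. Rosenblatt, Witter, and Musco \cite{RWM} obtain the slower but dimension-free rate $\widetilde O((n\eps)^{-1/2})$ on the unit ball by least squares on sliced Chebyshev moments.

\paragraph{ReLU networks.}
The exponent is $\min\{1,(d+3)/(2d)\}$ \cite[Theorem~3.7]{DHZ}. The mechanism makes four private releases, two of which run the relative-error algorithm PREM \cite{PREM} on subsamples. Its analysis invokes Haussler's packing lemma, two discrepancy theorems of Matou\v sek, and spherical harmonics.

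\medskip
We address the following question: \emph{Can these rates be derived from elementary Fourier analysis and convexity?}

\subsection{Moment matching and main results}

We stay within the generalized moment matching algorithm of \cite{DHZ}. Its public inputs are a bounded Borel map $f:\Omega\to\R^D$, a norm $\|\cdot\|_*$, a nonempty finite set $G\subset\Omega$, and a tolerance $\err{opt}$.

\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute an $(\eps,\delta)$-DP estimate $z$ of $p_X(f)$.
\item By a fixed measurable rule, choose a probability measure $q$ on $G$ that minimizes $\|q(f)-z\|_*$ up to an additive $\err{opt}$.
\item Return $m$ independent samples $Y_1,\dots,Y_m$ from $q$.
\end{enumerate}
\end{quote}

Put $\err{priv}=\sup_X\E\|z-p_X(f)\|_*$. Let $s_{\mathcal F}(m)$ be the supremum, over probability measures, of the expected distance to the empirical measure of $m$ samples.

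\begin{theorem}[{General error bound; \cite[Theorem~1.2]{DHZ}}]\label{thm:general}
Let $\mathcal F\subset C(\Omega)$ be nonempty and uniformly bounded. Suppose that all probability measures $p,q$ on $\Omega$ satisfy
\[
 d_{\mathcal F}(p,q)\le\err{tail}+C\|p(f)-q(f)\|_*,\qquad
 \min_{p'\in\cP(G)}\|p(f)-p'(f)\|_*\le\err{grid}.
\]
Then Algorithm~1 is $(\eps,\delta)$-DP and
$\E d_{\mathcal F}(p_X,q)\le\err{tail}+C(2\err{priv}+\err{grid}+\err{opt})$.
Replacing $q$ by $p_Y$ adds at most $s_{\mathcal F}(m)$.
\end{theorem}

This statement is the triangle inequality. The work lies in the three rate theorems, which we prove as Theorems~\ref{thm:matern}--\ref{thm:relu}. We run Algorithm~1 with simpler moments and estimators than \cite{DHZ} does, and obtain the same or better guarantees. No result of \cite{DHZ} is used. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs.}\label{tab}
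\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.39\linewidth}>{\raggedright\arraybackslash}p{0.37\linewidth}@{}}
\toprule
Bound & In \cite{DHZ} & Here\\
\midrule
Mat\'ern, upper & Smooth wavelets, their Sobolev norm equivalence, soft thresholding & Fej\'er kernel and H\"older's inequality\\
\addlinespace
Mat\'ern, lower & Assouad's method, wavelet norm equivalence & Assouad's method, Parseval's identity\\
\addlinespace
Sliced, lower & Separate six-step argument & Same databases, a fourth moment\\
\addlinespace
ReLU, upper & Four releases; PREM, packing, discrepancy, spherical harmonics & Two releases; one convexity lemma and a relative-error lemma proved here\\
\addlinespace
ReLU, lower & Spherical harmonics, Sobolev extension & Taylor's formula in one variable\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Computational cost.}
For fixed $d$ and $\nu$, every finite set below has size polynomial in $n$. The optimization problems are convex quadratic, linear, or semidefinite programs, and approximate solutions suffice. The arithmetic cost is therefore polynomial in $n$ and $m$, as in \cite{DHZ}.

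\paragraph{Earlier mechanisms and ideas.}
Weighted least squares on noisy Chebyshev moments appears in \cite{MMRS,DHZsmooth}. That the fit itself removes noise is the principle of the projection mechanism of Nikolov, Talwar, and Zhang \cite{NTZ}. We take from \cite{DHZ} the geometric allocation of the privacy budget across scales and the Fourier comparison of sliced distance with a Sobolev norm. The plan of treating ReLU queries by a private net, a factorization mechanism \cite{ENU}, and relative-error estimates of the remainders is also theirs.

The lower bounds use the private Assouad method \cite{ASZ} and Littlewood's fourth-moment argument \cite{Littlewood}. Lemma~\ref{lem:interp} adapts Dudley's approximation of convex bodies \cite{Dudley}, using Minty's map \cite{Minty} and barycentric spanners \cite{AK}. Lemma~\ref{lem:relative} is a version of the PREM theorem \cite{PREM}, and its proof keeps PREM's idea of settling a constant fraction of the mass in each phase. Within a phase we use the exponential mechanism with multiplicative weights \cite{HLM} and charge privacy to individual points, in the spirit of \cite{KMS,FZ,CL}.

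\section{Setup and notation}\label{sec:setup}

A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if
$\mathbb P(\mathcal M(X)\in E)\le e^\eps\,\mathbb P(\mathcal M(X')\in E)+\delta$
for all events $E$ and all $X,X'$ that differ in one row. Put
\[
 N=\frac{n\eps}{\sqrt{2\log(1.25/\delta)}} .
\]
The upper and lower bounds are stated, respectively, in the ranges
\begin{align}
 &0<\eps\le1,\qquad 0<\delta<1,\qquad N\ge2,\qquad m\ge1;\tag{U}\label{U}\\
 &0<\eps\le1,\qquad 0\le\delta\le\frac{e^\eps-1}{8(e-1)},\qquad n\eps\ge2.\tag{L}\label{L}
\end{align}

\paragraph{Notation.}
Constants in $\lesssim$ and $\asymp$ depend only on $d$ and the kernel parameters. We write $|\cdot|$ for the Euclidean norm, $\cP(G)$ for the probability measures on $G$, and $\tau$ for the uniform probability measure on $\mathbb S^{d-1}$. The letter $\rho$ always denotes a difference of two probability measures on $\Omega$, and $\wh\rho(\omega)=\int e^{-i\omega\cdot x}\,d\rho(x)$.

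\paragraph{Kernels.}
Let $K$ be the Mat\'ern kernel with smoothness $\nu>0$, length scale $\ell>0$, and $K(x,x)=1$. Put $s=\nu+d/2$. Its spectral density is a constant multiple of $(2\nu/\ell^2+|\omega|^2)^{-s}$ \cite[(4.15)]{RW}, so
\begin{equation}\label{eq:spectral}
 \MMD_K(p,q)^2\asymp I_\nu(p-q),\qquad
 I_\nu(\rho)=\int_{\R^d}|\wh\rho(\omega)|^2(1+|\omega|)^{-2s}\,d\omega .
\end{equation}

\paragraph{Minimax risk.}
For an IPM $\mathsf d$, let $\mathcal R(\mathsf d)=\inf_{\mathcal M}\sup_X\E\,\mathsf d(p_X,\mathcal M(X))$, where $\mathcal M$ ranges over $(\eps,\delta)$-DP mechanisms with values in $\cP(\Omega)$.

\paragraph{Quoted results.}
Apart from textbook analysis and probability, we use the following facts. The second is needed only for the ReLU upper bound.
\begin{enumerate}
\item If replacing a row moves a vector statistic by at most $\Delta/n$, then adding independent Gaussian noise of standard deviation $\Delta/N$ to each coordinate is $(\eps,\delta)$-DP. Postprocessing preserves privacy, and the parameters add under adaptive composition. See \cite[Theorem~3.22, Proposition~2.1, Theorem~B.1]{DR}; the endpoint $\eps=1$ follows by continuity.
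\item Let $\gamma_2(A)$ be the least $\gamma$ such that $A=WW'$, where the rows of $W$ have norm at most $\gamma$ and the columns of $W'$ have norm at most one. By semidefinite duality \cite[Theorem~9]{LSS},
\begin{equation}\label{eq:dual}
 \gamma_2(A)=\max_{P,Q}\|P^{1/2}AQ^{1/2}\|_{\mathrm{tr}} .
\end{equation}
Here $P,Q$ are nonnegative diagonal matrices of trace one, and $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values.
\end{enumerate}

\section{Specifications and minimax rates}

\subsection{Mat\'ern kernels}\label{sec:matern}

\paragraph{Fourier moments.}
Divide $\Z^d$ into the shells $S_0=\{0\}$ and $S_j=\{k:2^{j-1}\le\|k\|_\infty<2^j\}$, $j\ge1$, so that $|S_j|\lesssim2^{jd}$. Use the Euclidean norm and the moments
\[
 f(x)=(2^{-js}e^{-ik\cdot x})_{0\le j\le J,\ k\in S_j},\qquad J=\lceil\nu^{-1}\log_2N\rceil .
\]
Let $G$ be a grid with covering radius at most $N^{-2/\gamma}$, where $\gamma=\min\{\nu,1\}$. Round each record to $G$, and let $p$ be the resulting empirical measure.

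\paragraph{Noise and fitting.}
With $t_j=2^jN^{-1/d}$, shell $j$ receives the share
\[
 w_j=\frac{b_j}{b_0+\dots+b_J},\qquad
 b_j=\begin{cases}\min\{t_j^{d/2-\nu},t_j^{-\nu}\},&\nu<d/2,\\ 2^{j(d-s)},&\nu\ge d/2,\end{cases}
\]
of the privacy budget. Release the vector $z$ with coordinates
\[
 z_k=2^{-js}\bigl(\wh p(k)+\sigma_j\xi_k\bigr),\qquad
 \sigma_j=\frac2N\sqrt{|S_j|/w_j}\qquad(j\le J,\ k\in S_j),
\]
where the real and imaginary parts of the $\xi_k$ are independent standard Gaussians. Choose $q\in\cP(G)$ minimizing $|q(f)-z|^2$ up to an additive $N^{-2}$. This meets Step~2 of Algorithm~1 with $\err{opt}=1/N$.

\begin{theorem}[Mat\'ern rates]\label{thm:matern}
Fix $d\ge1$ and $\nu,\ell>0$. Under \eqref{U}, this mechanism is $(\eps,\delta)$-DP and
\[
 \sup_X\E\MMD_K(p_X,p_Y)\le\frac1{\sqrt m}+C_{d,\nu,\ell}
 \begin{cases}N^{-1/2-\nu/d},&\nu<d/2,\\ N^{-1}\log(eN),&\nu=d/2,\\ N^{-1},&\nu>d/2.\end{cases}
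\]
Under \eqref{L}, $\mathcal R(\MMD_K)\ge c_{d,\nu,\ell}\,(n\eps)^{-\min\{1,\,1/2+\nu/d\}}$.
\end{theorem}

When $\nu<d/2$, the noise vector is much longer than the claimed error. The fit discards most of it, because $q-p$ has total variation at most two and so cannot correlate strongly with the noise on a large shell. Lemma~\ref{lem:holder} makes this precise.

The Laplace kernel is the case $\nu=1/2$. In \cite{DHZ}, that case is transferred to a neural tangent kernel by a norm equivalence, which we do not revisit.

\subsection{Sliced Wasserstein-1}

Put $H_\rho(\theta,t)=\rho\{x:\theta\cdot x\le t\}$. On the line, $W_1$ is the $L^1$ distance between distribution functions. Its average over projections is therefore
\[
 \SW_1(p,q)=\|H_{p-q}\|_{L^1(\tau\otimes dt)} .
\]

\begin{theorem}[Sliced Wasserstein rates]\label{thm:sw}
Fix $d\ge2$. Under \eqref{U}, the mechanism of Section~\ref{sec:matern} with $\nu=1/2$ satisfies
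\[
 \sup_X\E\SW_1(p_X,p_Y)\le C_dN^{-\frac{d+1}{2d}}+\sqrt{d/m}.
\]
Under \eqref{L}, $\mathcal R(\SW_1)\ge c_d(n\eps)^{-\frac{d+1}{2d}}$.
\end{theorem}

The lower bound in \cite{DHZ} assumes that $\delta\le\eps/100$ and that $n\eps$ is large in terms of $d$. Range \eqref{L} is wider.

\subsection{ReLU IPMs}\label{sec:relu}

For $v\in\R^{d+1}$, let $a_v(x)=(v\cdot(1,x))_+$. Consider all finite networks $\sum_jc_ja_{v_j}$ with $\sum_j|c_j|\le1$ and $\|v_j\|_1\le1$. By the triangle inequality, their IPM is
\[
 \dNN(p,q)=\sup_{\|v\|_1\le1}|p(a_v)-q(a_v)| .
\]
Let $G$ be a $(1/N)$-net of $\Omega$ and $V$ a $(1/N)$-net of the boundary of $[-1,1]^{d+1}$, both of size $O(N^d)$. Use $f=(a_v)_{v\in V}$, the maximum norm, and $\err{opt}=1/N$.

The estimator makes two releases. The first is a measure $\mu$ that answers a fixed list of queries with small relative error. From $\mu$ we choose a few neurons that interpolate all the others, and the second release estimates their averages with Gaussian noise. The interpolation errors are read off from $\mu$. Appendix~\ref{app:relu} has the details.

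\begin{theorem}[ReLU rates]\label{thm:relu}
Fix $d\ge1$ and put $\vartheta=\min\{1,\frac{d+3}{2d}\}$. Under \eqref{U}, this mechanism is $(\eps,\delta)$-DP and
\[
 \sup_X\E\dNN(p_X,p_Y)\le
 C_d\left(\frac{\log^3(eN)\sqrt{\log(e/\delta)}}{N}\right)^{\vartheta}
 +4\sqrt{\frac{2\log(2(d+1))}{m}} .
\]
Under \eqref{L}, $\mathcal R(\dNN)\ge c_d(n\eps)^{-\vartheta}$.
\end{theorem}

The corresponding privacy term in \cite{DHZ} is $C_dN^{-\vartheta}[\log(eN)\log(e/\delta)]^5$.

\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:general} proves Theorem~\ref{thm:general}. Appendix~\ref{app:matern} contains the entire proof of the Mat\'ern theorem. Appendices~\ref{app:sw} and~\ref{app:relu} treat sliced Wasserstein distance and ReLU networks, and are independent of each other.

\section{The general error bound}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
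The argument is the one in \cite{DHZ}. Steps 2 and 3 are postprocessing. Take $p'\in\cP(G)$ with $\|p'(f)-p_X(f)\|_*\le\err{grid}$. Since $\|q(f)-z\|_*\le\|p'(f)-z\|_*+\err{opt}$,
\[
 \|q(f)-p_X(f)\|_*\le2\|z-p_X(f)\|_*+\err{grid}+\err{opt}.
\]
Insert this in the comparison hypothesis and take expectations. The bound for $p_Y$ follows from the triangle inequality for $d_{\mathcal F}$.
\end{proof}

\section{Mat\'ern kernels}\label{app:matern}

\subsection{Fourier coefficients and MMD}

Define
\[
 \|\rho\|_s^2=\sum_{j\ge0}4^{-js}\sum_{k\in S_j}|\wh\rho(k)|^2
 \asymp\sum_{k\in\Z^d}(1+|k|)^{-2s}|\wh\rho(k)|^2 .
\]
Since $|\wh\rho|\le2$, shell $j$ contributes $O(4^{-\nu j})$. Thus $\|\rho\|_s\lesssim1$, and the shells $j>J$ contribute $O(N^{-2})$ in total.

\begin{lemma}[Integer frequencies suffice]\label{lem:lattice}
$I_\nu(\rho)\lesssim\|\rho\|_s^2$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $\Omega$. Expand $\chi(x)e^{-i\omega\cdot x}$ in a Fourier series and integrate against $\rho$:
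\begin{equation}\label{eq:sampling}
 \wh\rho(\omega)=(2\pi)^{-d}\sum_{k\in\Z^d}\wh\chi(\omega-k)\,\wh\rho(k).
\end{equation}
As $\wh\chi$ decays rapidly, Cauchy--Schwarz gives $|\wh\rho(\omega)|^2\lesssim\sum_k|\wh\chi(\omega-k)|\,|\wh\rho(k)|^2$. Finally, $1+|k|\le(1+|\omega|)(1+|\omega-k|)$ implies
$\int|\wh\chi(\omega-k)|(1+|\omega|)^{-2s}d\omega\lesssim(1+|k|)^{-2s}$.
\end{proof}

\begin{lemma}[Correlation with the noise]\label{lem:holder}
Let $\rho$ depend on $\xi$ in any measurable way, and put $R=\E\|\rho\|_s^2$. For $j\le J$ and $0<\beta\le1/2$,
\[
 \E\Bigl|\sum_{k\in S_j}\overline{\xi_k}\,\wh\rho(k)\Bigr|
 \le C_{d,\nu,\beta}\,2^{jd/2}\,(4^{js}R)^{\beta}.
\]
\end{lemma}

\begin{proof}
The Fej\'er kernel with coefficients $\varphi_k=\prod_{l=1}^d(1-2^{-j-1}|k_l|)_+$ is nonnegative and has mean one on $[-\pi,\pi]^d$. These coefficients lie in $[0,1]$, are at least $2^{-d}$ on $S_j$, and vanish on the shells beyond $S_{j+1}$. Let $x$ be uniform on $[-\pi,\pi]^d$, independent of everything else, and set
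\[
 u=\sum_k\varphi_k\,\wh\rho(k)e^{ik\cdot x},\qquad
 g=\sum_{k\in S_j}\varphi_k^{-1}\xi_ke^{ik\cdot x}.
\]
The sum in the statement is the average of $u\bar g$ over $x$. H\"older's inequality for three functions gives
\[
 \E|ug|=\E\bigl[\,|u|^{1-2\beta}\,|u|^{2\beta}\,|g|\,\bigr]
 \le(\E|u|)^{1-2\beta}\,(\E|u|^2)^{\beta}\,(\E|g|^{1/\beta})^{\beta}.
\]
Now $\E|u|\le2$, because $u$ is the convolution of $\rho$ with the Fej\'er kernel. Parseval's identity gives $\E|u|^2\le4^{(j+1)s}R$. For each $x$, the variable $g$ is a centered complex Gaussian of variance $O(2^{jd})$, so the last factor is $O_\beta(2^{jd/2})$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:matern}}

Replacing one record moves the vector $(\wh p(k)/\sigma_j)_{j\le J,\,k\in S_j}$ by at most
$\frac2n(\sum_j|S_j|/\sigma_j^2)^{1/2}=N/n$. Adding the unit noise $\xi$ is therefore $(\eps,\delta)$-DP.

Put $\rho=q-p$ and $R=\E\|\rho\|_s^2$. Since $p$ is a candidate in the fit, $|q(f)-z|^2\le|p(f)-z|^2+N^{-2}$. Expand the squares and add the shells $j>J$ to obtain
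\begin{equation}\label{eq:basic}
 \|\rho\|_s^2\le2\sum_{j\le J}4^{-js}\sigma_j\Bigl|\sum_{k\in S_j}\overline{\xi_k}\,\wh\rho(k)\Bigr|+O(N^{-2}).
\end{equation}

\paragraph{The case $\nu\ge d/2$.}
By Cauchy--Schwarz, the sum over $j$ is at most $\|\rho\|_s\,|z-p(f)|$. Hence
\[
 R\lesssim N^{-2}+\E|z-p(f)|^2
 \lesssim\frac1{N^2}\sum_{j\le J}\frac{4^{j(d-s)}}{w_j}
 =\frac1{N^2}\Bigl(\sum_{j\le J}2^{j(d-s)}\Bigr)^2 .
\]
The last sum is $J+1\lesssim\log(eN)$ when $\nu=d/2$, and is bounded when $\nu>d/2$.

\paragraph{The case $\nu<d/2$.}
Write $R=N^{-2s/d}y$. We show that $y\lesssim1$, and may assume $1\le y<\infty$. The definitions of $t_j$ and $\sigma_j$ give
\[
 4^{js}R=t_j^{2s}y,\qquad
 4^{-js}\sigma_j2^{jd/2}\lesssim N^{-2s/d}\,t_j^{-2\nu}w_j^{-1/2}.
\]
Apply Lemma~\ref{lem:holder} with $\beta=1/2$ if $t_j\le1$, and with $\beta=\nu/(2s)$ if $t_j>1$. In both cases $t_j^{2s\beta-2\nu}=b_j$ and $y^\beta\le\sqrt y$. Taking expectations in \eqref{eq:basic}, and using $s<d$ for the last term there, we get
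\[
 y\lesssim1+\sqrt y\sum_{j\le J}\frac{b_j}{\sqrt{w_j}}
 =1+\sqrt y\,\Bigl(\sum_{j\le J}b_j\Bigr)^{1/2}\sum_{j\le J}\sqrt{b_j}.
\]
Both sums are bounded, since $b_j\le1$ decays geometrically on each side of $t_j=1$. Thus $y\lesssim1$, that is,
\begin{equation}\label{eq:rough}
 \E\|q-p\|_s^2\lesssim N^{-1-2\nu/d}.
\end{equation}

\paragraph{Rounding and sampling.}
By \eqref{eq:spectral} and Lemma~\ref{lem:lattice}, $\E\MMD_K(p,q)\lesssim\sqrt R$ in both cases. Next,
$|e^{-i\omega\cdot x}-e^{-i\omega\cdot x'}|^2\le4|\omega|^\gamma|x-x'|^\gamma$ and $\gamma<2\nu$, so $I_\nu(\delta_x-\delta_{x'})\lesssim|x-x'|^\gamma$. Rounding therefore costs $\MMD_K(p_X,p)\lesssim1/N$. Given $q$, the kernel mean of $p_Y$ is an average of $m$ independent unit vectors whose expectation is the kernel mean of $q$. Hence $\E\MMD_K(q,p_Y)^2\le1/m$. The triangle inequality completes the proof.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:matern}}\label{app:lower}

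Let $L\ge1$ be an integer with $L^d\le n\eps$. Put $h=1/(2L)$ and $r=\lfloor1/\eps\rfloor\ge1/(2\eps)$. Take independent fair bits $U_i$, indexed by $i\in\{0,\dots,L-1\}^d$. The database $X^U$ has $r$ records at each point $h(2i+U_ie_1)$, and its other $n-rL^d$ records are at the origin.

Let $Z=\mathcal M(X^U)$ for an $(\eps,\delta)$-DP mechanism $\mathcal M$. Using fresh randomness, draw $U'$ from the conditional law of $U$ given $Z$. Put
\[
 \rho=p_{X^U}-p_{X^{U'}},\qquad D=\#\{i:U_i\ne U_i'\}.
\]
The pairs $(U,Z)$ and $(U',Z)$ have the same law, so every IPM $\mathsf d$ satisfies
\begin{equation}\label{eq:couple}
 \E\,\mathsf d(p_{X^U},p_{X^{U'}})\le2\sup_X\E\,\mathsf d(p_X,\mathcal M(X)).
\end{equation}

Fix all bits except $U_i$, and let $\pi_b$ be the probability that $U_i'\ne b$ when $U_i=b$. The two databases differ in $r$ rows, and $U'$ is a postprocessing of $Z$. Applying the privacy inequality $r$ times gives
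\[
 1-\pi_0\le e^{r\eps}\pi_1+\delta\,\frac{e^{r\eps}-1}{e^\eps-1}\le e\pi_1+\frac18 .
\]
Thus $(\pi_0+\pi_1)/2\ge7/(16e)>1/7$, and $\E D\ge L^d/7$.

The measure $\rho$ consists of $2D$ atoms of mass $\pm r/n$ on the lattice $h\Z^d$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
 I_\nu(\rho)\gtrsim h^{2s}\int_{[-\pi/h,\pi/h]^d}|\wh\rho(\omega)|^2\,d\omega
 \asymp L^{-2\nu}D\,(r/n)^2 .
\end{equation}
Since $\sqrt D\ge D/L^{d/2}$, equations \eqref{eq:spectral}, \eqref{eq:couple}, and \eqref{eq:parseval} yield
$\mathcal R(\MMD_K)\gtrsim L^{d/2-\nu}/(n\eps)$.
Choose $L=\lfloor(n\eps)^{1/d}\rfloor$ if $\nu<d/2$, and $L=1$ otherwise.\qed

\section{Sliced Wasserstein distance}\label{app:sw}

Here $\nu=1/2$ and $s=(d+1)/2$. The function $H_\rho$ is supported on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$, and its norms are taken with respect to $\tau\otimes dt$. Its Fourier transform in $t$ is $\wh\rho(u\theta)/(iu)$. Plancherel's theorem and polar coordinates give
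\begin{equation}\label{eq:energy}
 \|H_\rho\|_2^2=c_d\int_{\R^d}|\wh\rho(\omega)|^2|\omega|^{-d-1}\,d\omega\ \ge\ c_dI_{1/2}(\rho).
\end{equation}

\subsection{Proof of the upper bound in Theorem~\ref{thm:sw}}

The region $|\omega|>1$ contributes $O(\|\rho\|_s^2)$ to the integral in \eqref{eq:energy}, by Lemma~\ref{lem:lattice}. Differentiating \eqref{eq:sampling} and using $|\wh\rho(k)|\lesssim(1+|k|)^s\|\rho\|_s$ shows that $|\nabla\wh\rho|\lesssim\|\rho\|_s$ on the unit ball. Since $\wh\rho(0)=0$, the integrand there is $O(|\omega|^{1-d}\|\rho\|_s^2)$, which is integrable. Therefore
\[
 \|H_\rho\|_1\lesssim\|H_\rho\|_2\lesssim\|\rho\|_s .
\]
As $\nu<d/2$, estimate \eqref{eq:rough} gives $\E\SW_1(p,q)\lesssim N^{-(d+1)/(2d)}$. Rounding costs at most $1/N$. Sampling costs at most $\sqrt{d/m}$, because $\E|H_{q-p_Y}(\theta,t)|\le1/(2\sqrt m)$ for each $(\theta,t)$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:sw}}

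Take $\rho$ from Appendix~\ref{app:lower} with $L=\lfloor(n\eps)^{1/d}\rfloor$, and put
\[
 \sigma=L^{(d-1)/2}\,r/n\asymp(n\eps)^{-\frac{d+1}{2d}}.
\]
By \eqref{eq:energy}, \eqref{eq:parseval}, and $\E D\ge L^d/7$, we have $\E\|H_\rho\|_2^2\gtrsim\sigma^2$.

Fix $(\theta,t)$. Let $c_i\in\{0,\pm1\}$ be the change in the indicator of $\{\theta\cdot x\le t\}$ as $x$ moves from $2hi$ to $h(2i+e_1)$. These pairs of points lie on $L^{d-1}$ lines parallel to $e_1$, and the indicator changes at most once along a line. So at most $L^{d-1}$ of the $c_i$ are nonzero. We have
\[
 H_\rho(\theta,t)=\frac r{2n}\Bigl(\sum_ic_i(2U_i-1)-\sum_ic_i(2U_i'-1)\Bigr).
\]
Both $U$ and $U'$ are uniform, so each sum has fourth moment at most $3L^{2(d-1)}$. Hence $\E H_\rho(\theta,t)^4\le3\sigma^4$, and $\E\|H_\rho\|_4^4\lesssim\sigma^4$. H\"older's inequality now gives
\[
 \sigma^2\lesssim\E\|H_\rho\|_2^2
 \le\bigl(\E\|H_\rho\|_1\bigr)^{2/3}\bigl(\E\|H_\rho\|_4^4\bigr)^{1/3}
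 \lesssim\bigl(\E\|H_\rho\|_1\bigr)^{2/3}\sigma^{4/3}.
\]
Thus $\E\|H_\rho\|_1\gtrsim\sigma$, and \eqref{eq:couple} finishes the proof.\qed

\section{ReLU IPMs}\label{app:relu}

\subsection{Interpolating neurons}

Let $G$ and $V$ be as in Section~\ref{sec:relu}. A \emph{residual} of $v\in V$ is a function
$a_v-\sum_ic_ia_{v_i}$ on $G$, where the \emph{nodes} $v_i$ are at most $d+1$ affinely independent points of $V$ and
\[
 v=\sum_ic_iv_i,\qquad\sum_ic_i=1,\qquad|c_i|\le1 .
\]
The point $v$ and the nodes determine the coefficients, so there are at most $|V|^{d+2}$ residuals in all.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\mu$ be a nonnegative measure on $G$ of mass at most two, and let $0<h\le1$. There is a set $S\subset V$ with $|S|\lesssim h^{-d}$ such that every $v\in V$ has a residual $r_v$ with nodes in $S$ and
\[
 \|r_v\|_\infty\le h,\qquad\mu(|r_v|)\le h^2 .
\]
\end{lemma}

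\begin{proof}
We treat each facet of $[-1,1]^{d+1}$ separately and identify it with $[-1,1]^d$. On the facet, $v\mapsto a_v(x)$ is convex and has a subgradient $g_v(x)\in[-1,1]^d$. The functions $R_{v,w}=a_v-a_w-(v-w)\cdot g_w$ satisfy
\[
 0\le R_{v,w}\le R_{v,w}+R_{w,v}=(v-w)\cdot(g_v-g_w)\le2\sqrt d\,|v-w| .
\]
Consequently, the map $T(v)=v+\mu(g_v)\in[-3,3]^d$ obeys
\[
 |T(v)-T(w)|^2\ge|v-w|^2+2\mu(R_{v,w}).
\]
Cut $[-3,3]^d$ into $O(h^{-d})$ cubes of diameter at most $h/(2\sqrt d\,(d+2))$. Group the points of $V$ on this facet by the cube that contains their image. Any $v,w$ in the same group then satisfy
\[
 \|R_{v,w}\|_\infty\le\frac h{d+2},\qquad\mu(R_{v,w})\le\frac{h^2}{d+2}.
\]

In each group, choose points $v_0,v_1,\dots$ spanning a simplex of maximal volume in the affine hull of the group, and add them to $S$. The barycentric coordinates $c_i$ of any $v$ in the group are signed ratios of such volumes, so $|c_i|\le1$. Since $a_v-R_{v,v_0}$ is affine in $v$, the corresponding residual equals $R_{v,v_0}-\sum_ic_iR_{v_i,v_0}$. This has at most $d+2$ terms, and both bounds follow.
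\end{proof}

Because Lemma~\ref{lem:interp} holds for every $\mu$, it also controls the factorization norm.

\begin{lemma}[Factorization]\label{lem:gamma}
For nonempty $S\subset V$, the matrix $A=(a_v(x))_{v\in S,\,x\in G}$ satisfies
$\gamma_2(A)\lesssim|S|^{1-\vartheta}\log(e|S|)$.
\end{lemma}

\begin{proof}
Take $P,Q$ as in \eqref{eq:dual}, and let $s_1\ge s_2\ge\cdots$ be the singular values of $P^{1/2}AQ^{1/2}$. Apply Lemma~\ref{lem:interp} to the measure $\mu$ given by the diagonal of $Q$. Subtracting $r_v$ from each row $a_v$ leaves a matrix of rank at most $Ch^{-d}$. Since $\mu(r_v^2)\le h^3$, the Eckart--Young theorem gives
\[
 \sum_{i>Ch^{-d}}s_i^2\le\sum_{v\in S}P_{vv}\,\mu(r_v^2)\le h^3\qquad(0<h\le1).
\]
For $i\ge2C$, choose $h$ with $Ch^{-d}=i/2$ to get $is_i^2\lesssim i^{-3/d}$. The same bound holds for $i<2C$, because the entries of $A$ lie in $[0,d+1]$. Sum $s_i\lesssim i^{-(d+3)/(2d)}\le i^{-\vartheta}$ over $i\le|S|$.
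\end{proof}

\subsection{Private estimation with relative error}

\begin{lemma}[Relative error]\label{lem:relative}
Assume \eqref{U}. Let $\cQ=-\cQ$ be a nonempty finite set of functions $G\to[-1,1]$, let $0<\zeta\le1/2$, and put $\Lambda=\log(eN|G||\cQ|)$. There is an $(\eps,\delta)$-DP algorithm that, given a database in $G^n$ with empirical measure $p$, returns a nonnegative measure $\mu$ on $G$ such that, with probability at least $1-1/N$,
\[
 |p(g)-\mu(g)|\le\zeta\,p(|g|)+\frac{C\Lambda^3\sqrt{\log(e/\delta)}}{\zeta N}\qquad\text{for all }g\in\cQ .
\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The following parameters are local to this proof:
\[
 \eta=\frac\zeta2,\quad J=\lceil\log_2N\rceil,\quad B=\frac{2\Lambda}{\eta^2},\quad
 u=\frac{\log(e/\delta)}\eps,\quad
 \lambda=\frac n{32u\sqrt{J(B+1)}},\quad\alpha=\frac{3\Lambda}\lambda .
\]
Note that $u\ge1$, $n/u\le\sqrt2N$, and $n/u\asymp N/\sqrt{\log(e/\delta)}$. Start with the unsettled set $U=G$, and run $J$ phases of the following form.
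\begin{enumerate}
\item For $x\in U$, reset the weight $\mu(x)=1/(N|G|)$ and the counter $c(x)=0$. At any moment the active set is $A=\{x\in U:c(x)<B\}$.
\item Give each $g\in\cQ$ the score $p(f)-\mu(f)-\zeta p(|f|)$, where $f=g\mathbf1_A$. Give an extra option \textsc{stop} the score $2\alpha$ and $f=0$. Draw an option with probability proportional to $\exp(\lambda\cdot\text{score})$, and update
\[
 \mu\leftarrow(1+\eta f)\mu,\qquad c\leftarrow c+|f| .
\]
Repeat this step until \textsc{stop} is drawn or $\lceil N\rceil$ draws have been made.
\item Settle the points that are still active: $U\leftarrow U\setminus A$.
\end{enumerate}
Return the restriction of $\mu$ to $G\setminus U$.

\medskip\noindent\emph{Privacy.}
The state is a function of the options drawn so far, so it suffices to show that their sequence is private. Replace a record $x$ by $x'$. For a fixed history, let $\pi,\pi'$ be the two laws of the next draw. For each option, let $y$ be $u\lambda$ times the change in its score. Then
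\[
 |y|\le\frac{2u\lambda}n\bigl(|f(x)|+|f(x')|\bigr)=\frac{|f(x)|+|f(x')|}{16\sqrt{J(B+1)}}\le\frac18 .
\]
No counter exceeds $B+1$ in any phase. Hence, along every possible run, the drawn options satisfy $\sum y^2\le1/64$.

By Jensen's inequality, $(\pi/\pi')^u=e^{-y}(\E_\pi e^{y/u})^u\le e^{-y}\,\E_\pi e^y$. The bound $e^t\le1+t+t^2$ on $[-1,1]$ gives $e^{-y-3y^2}+e^y\le2$ for $|y|\le1/8$. By the arithmetic--geometric mean inequality,
\[
 \E_\pi\bigl[(\pi/\pi')^ue^{-3y^2}\bigr]\le\E_\pi e^{-y-3y^2}\cdot\E_\pi e^y\le1 .
\]
Iterating over the draws, the laws $P,P'$ of the whole sequence satisfy $\E_P(P/P')^u\le e^{3/64}\le e$. Markov's inequality gives $P\{P/P'>e^\eps\}\le e^{1-u\eps}=\delta$, which implies $(\eps,\delta)$-DP.

\medskip\noindent\emph{Accuracy.}
Except with probability $J\lceil N\rceil(|\cQ|+1)e^{-\lambda\alpha}\le1/N$, every draw scores within $\alpha$ of the best option. We work on this event. Every drawn query then has score at least $\alpha$, and all scores are at most $3\alpha$ when \textsc{stop} is drawn.

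Within a phase, consider $\Phi=\sum_{x\in U}\bigl(p(x)\log\mu(x)-\mu(x)\bigr)$. It is never positive, and initially $\Phi\ge-\Lambda(p(U)+1/N)$. Since $\log(1+\eta f)\ge\eta f-\eta^2|f|$, each drawn query raises $\Phi$ by at least
\[
 \eta\bigl(p(f)-\mu(f)\bigr)-\eta^2p(|f|)\ge\eta\alpha+\eta^2p(|f|).
\]
After $t$ such updates, therefore,
\[
 t\eta\alpha+\eta^2p(c\mathbf1_U)\le\Lambda\bigl(p(U)+1/N\bigr).
\]
The first term gives $t\le2\lambda/(3\eta)\le n/(48u)<N$, so the phase ends with \textsc{stop}. The second gives $p(U\setminus A)\le\frac12(p(U)+1/N)$, because $c\ge B$ on $U\setminus A$. After $J$ phases we thus have $p(U)\le2/N$.

The sets $A$ settled in different phases are disjoint, and $\mu$ never changes on a settled set. On each of them,
$p(g\mathbf1_A)-\mu(g\mathbf1_A)\le\zeta p(|g|\mathbf1_A)+3\alpha$ for all $g\in\cQ$. Summing over the phases and using $\cQ=-\cQ$ bounds the error of the output by $\zeta p(|g|)+3J\alpha+2/N$. Finally, $J\alpha\le C\Lambda^3u/(\zeta n)$.
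\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:relu}}

For a large constant $C_1=C_1(d)$, put
\[
 M=\frac N{C_1\log^3(eN)\sqrt{\log(e/\delta)}},\qquad
 h=M^{-1/\max\{d,3\}},\qquad\zeta=(Mh)^{-1/2}.
\]
If $M<8$, use $z=0$; the bound holds because $\dNN\le1$. Otherwise $\zeta\le1/2$, $1/(\zeta M)=\zeta h$, and $\zeta h^2=M^{-\vartheta}$. Round the records to $G$ and call their empirical measure $p$. Each of the two releases has budget $(\eps/2,\delta/2)$, which replaces $N$ by some $N'\in[N/5,N]$.

\paragraph{First release.}
Let $\cQ$ consist of $\pm1$ and of $\pm r/h$ and $\pm|r|/h$ for all residuals $r$ with $\|r\|_\infty\le h$. This list is public and has size polynomial in $N$. If $C_1$ is large enough, Lemma~\ref{lem:relative} gives a measure $\mu$ such that, with probability at least $1-5/N$,
\begin{equation}\label{eq:good}
 |p(g)-\mu(g)|\le\zeta\bigl(p(|g|)+h\bigr)\qquad(g\in\cQ).
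\end{equation}
If $\mu$ has mass greater than two, replace it by zero. Taking $g=1$ shows that this does not happen under \eqref{eq:good}. Apply Lemma~\ref{lem:interp} to $\mu$ and $h$ to obtain $S$ and the residuals $r_v=a_v-\sum_ic_ia_{v_i}$.

Under \eqref{eq:good}, the query $g=|r_v|/h$ satisfies $p(g)\le h+\frac12(p(g)+h)$, so $p(g)\le3h$. The query $r_v/h$ then gives
\[
 |p(r_v)-\mu(r_v)|\le4\zeta h^2=4M^{-\vartheta}\qquad(v\in V).
\]
When \eqref{eq:good} fails, the left side is still at most $3$.

\paragraph{Second release.}
Factor $(a_v(x))_{v\in S,\,x\in G}=WW'$ as in the definition of $\gamma_2$. Release $W'p+(2/N')\xi$, with $\xi$ a standard Gaussian vector. For every $\mu$ the sensitivity is at most $2/n$, so the two releases together are $(\eps,\delta)$-DP. Multiplying by $W$ gives estimates $\widetilde a_v$ for $v\in S$. Since $|S|\lesssim h^{-d}\le M$, Lemma~\ref{lem:gamma} and the bound on a Gaussian maximum yield
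\[
 \E\max_{v\in S}|\widetilde a_v-p(a_v)|\lesssim\frac{M^{1-\vartheta}\log^{3/2}(eN)}N\lesssim M^{-\vartheta}.
\]

\paragraph{Recovery.}
Set $z_v=\sum_ic_i\widetilde a_{v_i}+\mu(r_v)$ for $v\in V$. As $\sum_i|c_i|\le d+1$, the two estimates give $\err{priv}\lesssim M^{-\vartheta}+1/N$, including the cost of rounding. The function $a_v(x)$ is positively homogeneous in $v$ and Lipschitz on $[-1,1]^{d+1}\times\Omega$. Thus Theorem~\ref{thm:general} applies with $C=1$ and $\err{tail},\err{grid}\lesssim1/N$, and $\E\dNN(p_X,q)\lesssim M^{-\vartheta}$.

Finally, let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} each cost a factor of two, so
\[
 \E\dNN(q,p_Y)\le4\,\E\Bigl\|\frac1m\sum_{i=1}^m\epsilon_i(1,Y_i)\Bigr\|_\infty
 \le4\sqrt{\frac{2\log(2(d+1))}m}.
\]
Adding the two errors proves the bound.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:relu}}

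Let $\rho=p-q$ and $b=\sqrt d$. For a Schwartz function $g$ on $\R$ and $|y|\le b$, Taylor's formula reads
\[
 g(y)=g(-b)+g'(-b)(y+b)_++\int_{-b}^bg''(t)(y-t)_+\,dt .
\]
Put $y=\theta\cdot x$ with $\theta\in\mathbb S^{d-1}$, and integrate against $\rho$. The constant disappears, and each ReLU contributes at most $2b\,\dNN(p,q)$ in absolute value. Hence
$|\int g(\theta\cdot x)\,d\rho(x)|\lesssim\|g\|_{H^2(\R)}\,\dNN(p,q)$. By duality,
\[
 \int_\R|\wh\rho(u\theta)|^2(1+|u|)^{-4}\,du\lesssim\dNN(p,q)^2 .
\]
For $u\ge0$ we have $u^{d-1}(1+u)^{-d-3}\le(1+u)^{-4}$. Averaging over $\theta$ and using polar coordinates therefore gives $I_{3/2}(\rho)\lesssim\dNN(p,q)^2$. The claim follows from \eqref{eq:spectral} and the lower bound of Theorem~\ref{thm:matern} with $\nu=3/2$.\qed

\end{document}
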